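# A PRIORI BOUNDS AND AN OPTIMAL DIFFERENTIAL INEQUALITY FOR DYNAMICAL SYSTEMS WITH PERTURBED NONEXPANSIVE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a nonexpansive self-mapping of a closed convex set in an arbitrary Banach space, with fixed point set $\mathscr N\neq\emptyset$. Alber singled out a priori boundedness as a main difficulty for the system $x'=Sx-x+e(t)$ with nonintegrable errors. We solve this problem in terms of the displacement $\|x-Sx\|$. Let $\sigma$ be its lower limit as $\operatorname{dist}(x,\mathscr N)\to\infty$. If $\mathscr N$ is bounded, the critical size of the errors is exactly $\sigma$. For general $\mathscr N$, the critical size for staying at a bounded distance from $\mathscr N$ lies between $\sigma/2$ and $\sigma$, and both values occur. We also show that every nondecreasing error bound for $S$ yields a scalar differential inequality of weakly contractive type that controls all perturbed trajectories. Its modulus is explicit and, up to constants, optimal for the class of mappings with that error bound. This determines which concave growth rates of the errors the class tolerates. The upper estimates also hold for Krasnoselskii–Mann iterations with steps bounded away from 1.

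**Keywords.** A priori boundedness; Differential inequalities; Dynamical systems; Error bounds; Nonexpansive mappings; Persistent errors.

**2020 Mathematics Subject Classification.** 47H09, 47J35, 34G20, 93D25.

## 1. Introduction and Preliminaries

Throughout, $B$ is a real Banach space, $\Omega\subseteq B$ is closed and convex, and $S:\Omega\to\Omega$ is nonexpansive with fixed point set $\mathscr N\ne\emptyset$. We write $F=I-S$ and $d(x)=\operatorname{dist}(x,\mathscr N)$. Alber [1] studied the dynamical system

$$\frac{dx(t)}{dt}=-\omega(t)\big(x(t)-S(t)x(t)\big),\qquad \omega(t)>0,\quad \int_0^\infty\omega(t)\,dt=\infty, \tag{1.1}$$

in which $S$ is known only through mappings $S(t):\Omega\to\Omega$. A change of time lets us take $\omega\equiv1$. We need three notions.

1) The family $\{S(t)\}$ is a *total asymptotically nonexpansive approximation of $S$ with growth $\eta$* if, for all $x,y\in\Omega$,

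$$\|S(t)x-Sx\|\le h(t)\eta(\|x\|)+g(t), \tag{1.2}$$

$$\|S(t)x-S(t)y\|\le(1+k(t))\|x-y\|+l(t)\phi(\|x-y\|)+m(t). \tag{1.3}$$

Here $h,g,k,l,m\ge0$ tend to zero, $\eta,\phi\ge0$ are continuous, $\eta$ is nondecreasing, and $\phi(0)=0$ [1, Definition 1.2]. For brevity we call such a family an *approximation*.

2) A nondecreasing function $\rho\not\equiv0$ on $[0,\infty)$ with $0\le\rho(s)\le s/6$ is an *error bound* for $S$ if

$$\|Fx\|\ge\rho(d(x))\qquad\forall x\in\Omega .$$

Since $\|Fx\|\le2d(x)$, the normalization $\rho(s)\le s/6$ costs only a constant factor. We allow $\rho$ to vanish on an initial interval.

3) The *displacement at infinity* of $S$ is

$$\sigma=\lim_{s\to\infty}\ \inf\{\|Fx\|:\ x\in\Omega,\ d(x)>s\}\in[0,\infty],\qquad \inf\emptyset=\infty .$$

For approximations that are weakly contractive in the spirit of [2], the analysis in [1] rests on scalar inequalities of the form $\lambda'\le-\psi(\lambda)+\gamma(t)$. For nonexpansive $S$, boundedness of trajectories is proved there when the errors are integrable and is assumed otherwise. The residual is then shown to tend to zero along an unbounded set of times. Section 6 of [1] names a priori boundedness as one of the main problems, and Section 2 raises the question of errors that do not vanish.

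Other work leaves this problem in the same position. The Banach space rates of Bravo, Cominetti and Pavez-Signé [5] start from an a priori bound, and those of Powell and Wiesnet [17] require asymptotic weak contractivity. Error bounds give convergence rates for exact iterations and flows [4, 9, 13, 15]. In Hilbert spaces these rates come from $\frac{d}{dt}d(x)^2\le-\|Fx\|^2$, which corresponds to a modulus $\psi(r)$ of order $\rho(r)^2/r$. When $\rho$ is bounded, this modulus vanishes at infinity and gives no global a priori bound.

We prove the following.

**(A)** If $\mathscr N$ is bounded, all trajectories are bounded under errors of any fixed size below $\sigma$, and some trajectory is unbounded at every size above $\sigma$. For general $\mathscr N$, the corresponding threshold for $d(x(t))$ lies in $[\sigma/2,\sigma]$. When $\Omega=B$, it equals the threshold for a uniform bound under *constant* errors (Theorem 4.1).

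**(B)** If $\rho$ is an error bound, then $d(x(t))$ is controlled by a scalar inequality of Alber's type with modulus

$$\psi_\rho(r)=\sup_{0<s\le r}\ \min\Big\{\rho(s),\ r\,\frac{\rho(s)^2}{s^2}\Big\},\qquad\psi_\rho(0)=0 . \tag{1.4}$$

Wherever it is positive, this modulus is optimal up to constants for the class of mappings with error bound $\rho$ (Theorems 3.2 and 3.4).

**(C)** For bounded $\mathscr N$ and concave $\eta$, an error bound $\rho$ guarantees boundedness for all approximations with growth $\eta$ exactly when $\limsup_{r\to\infty}\psi_\rho(r)/(1+\eta(r))>0$ (Theorem 5.2). For $\rho(s)\asymp s^a$ at infinity and $\eta(r)=r^b$, with $a,b\in[0,1]$, this means $b\le a/(2-a)$. The usual Hilbert space inequality gives only $b\le 2a-1$.

**(D)** When the mappings $S(t)$ are nonexpansive and have fixed points but need not converge, a common lower bound for their displacement outside a ball guarantees boundedness exactly in the uniformly smooth spaces (Theorem 6.1).

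Statement (A) does not follow from nonexpansiveness of the evolution alone. The planar system $x'=ix+\gamma e^{it}$ and the Picard iteration $x_{n+1}=-x_n+(-1)^n\gamma$ are unbounded for every $\gamma>0$, although both tolerate constant errors of any size. Theorem 4.1 excludes this kind of resonance for (1.1).

Our method is to let a second trajectory chase the given one while itself remaining near $\mathscr N$. The anchored mappings used for this purpose go back to Browder [7]. Kohlberg and Neyman [12] used them to study escape to infinity, and we use them for the return. For bounded $\mathscr N$ in Hilbert space, the coercivity behind (A) is close to the range theory of Brézis and Haraux [6], as is the positive half of (D). See [18, 14] for related range results in Banach spaces, and [10] for forced monotone equations. Statement (B) is an input-to-state estimate in the sense of Sontag [19].

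We treat continuous and discrete time together. A *trajectory* is an $\Omega$-valued solution of

$$x'(t)=-Fx(t)+e(t)\quad\text{a.e.}, \tag{1.5}$$

with $e$ locally Bochner integrable and $x$ the integral of its derivative, or of

$$x_{n+1}=x_n+\omega_n(-Fx_n+e_n),\qquad 0<\omega_n\le\bar\omega<1,\quad\sum\omega_n=\infty . \tag{1.6}$$

In (1.5) all times are *admissible*, and we put $\gamma(t)=\|e(t)\|$ and $\bar\omega=0$. In (1.6) the sequence $\{\omega_n\}$ is fixed and the admissible times are $t_n=\sum_{j<n}\omega_j$. We put $x(t_n)=x_n$ and $\gamma(t)=\|e_n\|$ on $[t_n,t_{n+1})$. Trajectories are started and evaluated only at admissible times. Every subinterval of $[0,\infty)$ of length 1 contains such a time. For an approximation, the error is $S(t)x(t)-Sx(t)$. A trajectory is *exact* if its error is zero. Statements apply to both (1.5) and (1.6) unless one is specified.

We use two known facts.

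**(P1)** Exact trajectories of a Lipschitz self-mapping of $\Omega$ exist from every initial point. For a nonexpansive mapping, the norm of the residual along an exact trajectory is nonincreasing, as is the distance between two exact trajectories. In particular $d$ is nonincreasing along exact trajectories of $S$. If $y$ is exact and $y(t')=x(t')$, then

$$\|x(t)-y(t)\|\le\int_{t'}^t\gamma(\tau)\,d\tau .$$

**(P2)** Every exact trajectory satisfies

$$\|Fx(t)\|\le\frac{K\,d(x(t'))}{\sqrt{t-t'}},\qquad K=\frac2{\sqrt{\pi(1-\bar\omega)}}>1 .$$

Indeed, Cominetti, Soto and Vaisman [8], extending [3], bound the residual of the exact iteration on a bounded convex invariant set by its diameter divided by $\sqrt{\pi\sum\omega_j(1-\omega_j)}$. Apply this to the intersection of $\Omega$ with a ball centered in $\mathscr N$. Euler approximation gives the continuous case.

## 2. Differential Inequalities for Pursuing Trajectories

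**Lemma 2.1.** *Let $x$ and $z$ be exact trajectories on $[t',t'']$ of $S$ and of a nonexpansive $G:\Omega\to\Omega$, respectively. Put $D=\|x-z\|$ and $L=t''-t'$. Suppose that $0<\mu\le1$, $0\le b\le r$, $D(t')\le r$, and*

$$\|Sx(t)-Gz(t)\|\le(1-\mu)D(t)+\mu b .$$

*Then $D\le r$ on $[t',t'']$ and*

$$D(t'')\le r-(r-b)\mu L(1-\mu L).$$

**Proof.** In continuous time,

$$D'\le-D+\|Sx-Gz\|\le-\mu(D-b)\quad\text{a.e.}$$

In discrete time, $D(t_{n+1})-b\le(1-\mu\omega_n)(D(t_n)-b)$. In both cases $D(t)\le b+(r-b)e^{-\mu(t-t')}$. Now use $1-e^{-\xi}\ge\xi(1-\xi)$ for $\xi\ge0$. ∎

**Definition 2.2.** Numbers $v>0$ and $s\ge0$ form a *descent pair* $(v,s)$ if the following holds. Whenever $0<\varepsilon\le1/8$, $x$ is an exact trajectory on $[t',t'']$, $L=t''-t'\ge1$, and

$$d(x(t'))\le r,\qquad 2L\|Fx(t')\|\le\varepsilon r,\qquad vL\le\varepsilon r, \tag{2.1}$$

we have

$$d(x(t''))\le r+s-(1-3\varepsilon)vL. \tag{2.2}$$

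Descent pairs can be obtained from a condition at a single scale $\delta>0$:

$$x\in\Omega,\ \ \|Fx\|\le\delta\quad\Longrightarrow\quad d(x)\le s. \tag{2.3}$$

**Lemma 2.3.**

*a) If (2.3) holds, then $(\delta/2,s)$ is a descent pair.*

*b) If (2.3) holds and $\mathscr N$ is bounded, then $(\delta,\,2s+\operatorname{diam}\mathscr N)$ is a descent pair. If (2.3) holds and $B$ is a Hilbert space, then $(\delta,s)$ is a descent pair.*

*c) Consider (1.5) with $\Omega=B$. Suppose that $d\le s$ along every trajectory that starts in $\mathscr N$ and has a constant error vector of norm at most $v$, where $v>0$. Then $(v,s)$ is a descent pair.*

**Proof.** Assume (2.1) and put $u=x(t')$. Condition (2.1) persists when $r$ increases, so by a limit argument we may assume $\|u-p\|<r$ for some $p\in\mathscr N$. By (P1),

$$\|Sx(t)-u\|\le(L+1)\|Fu\|\le\varepsilon r,\qquad t'\le t\le t''. \tag{2.4}$$

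For $0<\mu\le1$ let $G_\mu z=(1-\mu)Sz+\mu u$. This is a strict contraction of $\Omega$, and (2.4) gives

$$\|Sx(t)-G_\mu z\|\le(1-\mu)\|x(t)-z\|+\mu\varepsilon r\qquad\forall z\in\Omega. \tag{2.5}$$

a) Let $v=\delta/2$ and $\mu=v/((1+\varepsilon)r)$, so that $\mu\le\mu L\le\varepsilon$. Let $z$ be the exact trajectory of $G_\mu$ with $z(t')=p$. Lemma 2.1 with $b=\varepsilon r$ gives $\|x-z\|\le r$ and

$$\|x(t'')-z(t'')\|\le r-\frac{(1-\varepsilon)^2}{1+\varepsilon}\,vL\le r-(1-3\varepsilon)vL .$$

It remains to locate $z$. By (P1) applied to $G_\mu$,

$$\|z-G_\mu z\|\le\|p-G_\mu p\|\le\mu r .$$

Also

$$\|G_\mu z-Sz\|=\mu\|u-Sz\|\le\mu\big(\|u-Sx\|+\|x-z\|\big)\le\mu(1+\varepsilon)r .$$

Hence $\|Fz\|\le2v=\delta$. By (2.3), $d(z(t''))\le s$, and (2.2) follows.

b) Let $v=\delta$, and let $q_\mu$ be the fixed point of $G_\mu$. It depends continuously on $\mu$ and satisfies $\|q_\mu-p\|\le\|u-p\|$. For $\mu<1$,

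$$Fq_\mu=\frac{\mu}{1-\mu}(u-q_\mu). \tag{2.6}$$

In particular $Fq_\mu\to0$ as $\mu\to0$.

Put $r_1=r+s+\operatorname{diam}\mathscr N$ in the bounded case and $r_1=r$ in the Hilbert case. For $\mu<1$ we have

$$\|Fq_\mu\|\le\delta\quad\Longrightarrow\quad\|u-q_\mu\|\le r_1. \tag{2.7}$$

In the bounded case this follows from (2.3). In the Hilbert case, monotonicity of $F$ and (2.6) give $\langle u-q_\mu,q_\mu-p\rangle\ge0$, whence $\|u-q_\mu\|\le\|u-p\|$.

Now fix $\mu=\delta/(r_1+\delta)$ and $q=q_\mu$. If $\|Fq\|>\delta$, there is $\nu<\mu$ with $\|Fq_\nu\|=\delta$. Then (2.6) and (2.7) give $\delta\le\nu r_1/(1-\nu)<\delta$, which is impossible. Therefore $\|Fq\|\le\delta$, and so $d(q)\le s$ and $\|u-q\|\le r_1$.

Apply Lemma 2.1 to the constant trajectory $z\equiv q$, with $r_1$ in place of $r$ and $b=\varepsilon r_1$. Since $\mu\le\mu L\le\varepsilon$ and $\mu r_1=(1-\mu)\delta$,

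$$d(x(t''))\le s+r_1-(1-\varepsilon)^3\delta L .$$

This proves both assertions.

c) Let $\mu=v/r$ and $e=\mu(u-p)$. Let $z$ be the exact trajectory of $G=S+e$ with $z(t')=p$. Since $\|e\|\le v$, we have $d(z)\le s$, and (P1) gives $\|Sz-p\|\le\|z-p\|\le vL\le\varepsilon r$. The identity

$$Sx-Gz=(1-\mu)(Sx-Sz)+\mu(Sx-u)-\mu(Sz-p)$$

shows that Lemma 2.1 applies with $b=2\varepsilon r$. Thus

$$\|x(t'')-z(t'')\|\le r-(1-2\varepsilon)(1-\varepsilon)vL,$$

which implies (2.2). ∎

Definition 2.2 concerns slowly moving trajectories. By (P2), every exact trajectory becomes slow in this sense after a delay that does not depend on its initial distance from $\mathscr N$.

**Lemma 2.4.** *Let $(v,s)$ be a descent pair and $0<\varepsilon\le1/8$. Put*

$$\ell=1+\frac{s}{\varepsilon v},\qquad T_0=\Big(\frac{8K\ell}{\varepsilon}\Big)^2 .$$

*If $x$ is exact, $d(x(t'))\le r$ and $r\ge4v\ell/\varepsilon$, then for $t\ge t'$*

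$$d(x(t))\le\max\big\{r/2,\ \ r-(1-4\varepsilon)v\,(t-t'-2T_0)\big\}. \tag{2.8}$$

**Proof.** Choose admissible times $\tau_0<\tau_1<\dots$ with

$$T_0\le\tau_0-t'\le T_0+1,\qquad \ell\le\tau_{j+1}-\tau_j\le2\ell .$$

Put $r_j=r-(1-4\varepsilon)v(\tau_j-\tau_0)$. We prove by induction that $d(x(\tau_j))\le\max\{r/2,r_j\}$. The case $j=0$, and the inductive step when $r_j\le r/2$, follow from (P1).

Suppose $r_j>r/2$ and let $L=\tau_{j+1}-\tau_j$. By (P2), $\|Fx(\tau_j)\|\le\varepsilon r/(8\ell)$. Hence both $2L\|Fx(\tau_j)\|$ and $vL$ are at most $\varepsilon r/2\le\varepsilon r_j$. Since $s\le\varepsilon vL$, inequality (2.2) gives

$$d(x(\tau_{j+1}))\le r_j+s-(1-3\varepsilon)vL\le r_{j+1}.$$

If $\tau_j\le t<\tau_{j+1}$, then $\tau_j-\tau_0\ge t-t'-T_0-1-2\ell\ge t-t'-2T_0$, and (2.8) follows from (P1). For $t<\tau_0$ the right side of (2.8) is at least $r$. ∎

The next lemma will be used to construct unbounded trajectories.

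**Lemma 2.5.** *Let $q\in\Omega$ and $\gamma_0>\|Fq\|$. There is a Lipschitz mapping $G:\Omega\to\Omega$ with $\|Gx-Sx\|\le\gamma_0$ for all $x$, whose exact trajectories all converge to $q$.*

**Proof.** Let $Gx$ be the point of the segment $[Sx,q]$ at distance $\min\{\gamma_0,\|Sx-q\|\}$ from $Sx$. This mapping is Lipschitz, because the radial retraction onto a ball is. With $\beta=\gamma_0-\|Fq\|>0$,

$$\|Gx-q\|=(\|Sx-q\|-\gamma_0)_+\le(\|x-q\|-\beta)_+ .$$

So $D=\|x-q\|$ satisfies $D'\le-\min\{D,\beta\}$, or the corresponding difference inequality. Hence $D\to0$. ∎

## 3. The Differential Inequality Generated by an Error Bound

Let $\rho$ be an error bound and write $\psi=\psi_\rho$. The function $\psi$ is nondecreasing, and

$$\rho(r)^2/r\le\psi(r)\le\rho(r)\le r/6 .$$

**Lemma 3.1.** *There is $C\ge1$, depending only on $\bar\omega$, with the following property. If $\psi(r)>0$, $x$ is exact and $d(x(t'))\le4r$, then $d(x(t))\le r$ for all $t\ge t'+Cr/\psi(r)$.*

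**Proof.** Choose $s\le r$ for which the minimum in (1.4) is at least $\psi(r)/2$. Then (2.3) holds with $\delta=\rho(s)/2$. By Lemma 2.3 a), $(v,s)$ is a descent pair for $v=\rho(s)/4$. Moreover

$$\frac rv\le\frac{8r}{\psi(r)},\qquad 1\le\frac{s^2}{v^2}\le\frac{32r}{\psi(r)}. \tag{3.1}$$

Take $\varepsilon=1/8$ in Lemma 2.4. Then $\ell\le9s/v$, $T_0\le(576Ks/v)^2$ and $4v\ell/\varepsilon\le288s$.

If $r\ge144s$, apply that lemma with radius $4r$ and then with radius $2r$. This gives $d\le r$ after time $4T_0+6r/v+1$.

If $r<144s$, then (P2) gives $\|Fx\|\le\delta$ after time $(4Kr/\delta)^2\le(288Ks/v)^2$, and then $d\le s\le r$.

By (3.1), both times are at most $Cr/\psi(r)$. ∎

**Theorem 3.2.** *Let $\rho$ be an error bound for $S$, and put $c=1/(4C)$. Let $x$ be a trajectory on an interval with initial time $t_*$. Let $\lambda\ge0$ be locally absolutely continuous on this interval, with*

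$$\frac{d\lambda(t)}{dt}\ge-c\,\psi_\rho(\lambda(t))+\gamma(t)\quad\text{a.e.},\qquad\lambda(t_*)\ge d(x(t_*)). \tag{3.2}$$

*Then $d(x(t))\le4\lambda(t)$ throughout the interval.*

**Proof.** We use induction on the integer part of $t-t_*$, so we may assume the conclusion at all times not exceeding $t-1$. Fix $r>2\lambda(t)$. It suffices to show that $d(x(t))\le2r$.

Put $L=Cr/\psi(r)\in[1,\infty]$. If $t-t_*\le2L$, let $t'=t_*$. Otherwise choose an admissible $t'$ with $L\le t-t'\le2L$. In either case

$$c\,\psi(r)(t-t')\le r/2 .$$

We have $\lambda<r$ on $[t',t]$. Otherwise, integrating (3.2) from the last time at which $\lambda=r$ would give $\lambda(t)\ge r/2$. Integrating (3.2) over $[t',t]$ now yields

$$\int_{t'}^t\gamma(\tau)\,d\tau\le\lambda(t)-\lambda(t')+r/2\le r-\lambda(t'). \tag{3.3}$$

In the first case, (P1) and (3.3) give $d(x(t))\le d(x(t_*))+r-\lambda(t_*)\le r$.

In the second case, $d(x(t'))\le4\lambda(t')\le4r$ by induction. By Lemma 3.1, the exact trajectory issuing from $x(t')$ is within $r$ of $\mathscr N$ at time $t$. Hence $d(x(t))\le2r$ by (P1) and (3.3). ∎

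**Corollary 3.3.** *If $\limsup_{t\to\infty}\gamma(t)<c\,\psi_\rho(r)$, then $\limsup_{t\to\infty}d(x(t))\le4r$, whatever the initial point.*

**Proof.** For some $\beta>0$ and some $t_*$ we have $\gamma\le c\psi(r)-\beta$ after $t_*$. Then $\lambda(t)=\max\{r,\ d(x(t_*))-\beta(t-t_*)\}$ satisfies (3.2). ∎

To prove optimality we use a damped rotation of the Euclidean plane $\mathbb C$. Let $P_a$ be the projection onto the disc $|z|\le a$. For $0<\beta\le r/6$, choose $\zeta$ with $|\zeta|=1$ and $|1-\zeta|^2=9\beta/r$, and put

$$F_{\beta,r}z=\tfrac13\big[(1-\zeta)z+P_{9\beta}z\big]. \tag{3.4}$$

The mapping $I-F_{\beta,r}$ is the average of $\zeta I$, $I-P_{9\beta}$ and $I$, so it is nonexpansive. Since $\operatorname{Re}(1-\zeta)=9\beta/(2r)\ge0$,

$$|F_{\beta,r}z|\ge m_{\beta,r}(|z|),\qquad m_{\beta,r}(s)=\max\big\{s\sqrt{\beta/r},\ \min\{s/3,3\beta\}\big\}.$$

The ratio $m_{\beta,r}(s)/s$ is nonincreasing, and

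$$\min\{\rho(s),\,r\rho(s)^2/s^2\}\le\beta\quad\Longrightarrow\quad m_{\beta,r}(s)\ge\rho(s). \tag{3.5}$$

For $|z|\le r$, the radial component of $F_{\beta,r}z$ is at most $5\beta$. Its tangential component is $i\alpha z$, where $\alpha=\frac13\operatorname{Im}(1-\zeta)$. Consequently,

$$z(t)=s(t)e^{-i\alpha t},\ \ 0\le s(t)\le r\quad\Longrightarrow\quad|z'+F_{\beta,r}z|\le|s'|+5\beta. \tag{3.6}$$

**Theorem 3.4.** *Let $\rho$ be nondecreasing with $0\le\rho(s)\le s/6$, and let $\psi_\rho(r)>0$. There is a nonexpansive mapping of the Euclidean plane, with $\mathscr N=\{0\}$ and error bound $\rho$, for which (1.5) has a trajectory with*

$$d(x(t))\equiv r/2,\qquad\gamma(t)\le5\psi_\rho(r).$$

*Hence, if Theorem 3.2 holds for all such mappings with a nondecreasing $\tilde\psi$ in place of $c\psi_\rho$ and with $M\ge1$ in place of 4, then $\tilde\psi(r/(4M))\le5\psi_\rho(r)$.*

**Proof.** Put $\beta=\psi(r)$ and $F=F_{\beta,r}+\frac13(I-P_{r/2})$. Then $S=I-F$ is the average of $\zeta I$, $I-P_{9\beta}$ and $P_{r/2}$, and its only fixed point is $0$.

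The added term is a nonnegative multiple of $z$, so it does not decrease $|Fz|$. Thus (3.5) gives $|Fz|\ge\rho(|z|)$ for $|z|\le r$. For $|z|>r$ the added term alone gives $|Fz|\ge|z|/6\ge\rho(|z|)$. That term vanishes on the circle $|z|=r/2$, so (3.6) with $s\equiv r/2$ provides the trajectory.

If $\tilde\psi(r/(4M))>5\psi(r)$, the proof of Corollary 3.3 would give $r/2\le r/4$. ∎

**Remark 3.5.** If $\rho(s)/s$ is nondecreasing, then $\psi_\rho(r)=\rho(r)^2/r$, the order familiar from Hilbert spaces. If $\rho(s)\asymp s^a$ at infinity with $0\le a\le1$, the two terms in (1.4) balance at $s\asymp r^{1/(2-a)}$, and

$$\psi_\rho(r)\asymp r^{a/(2-a)}\qquad(r\to\infty).$$

For $a<1$ this is of larger order than $\rho(r)^2/r\asymp r^{2a-1}$.

## 4. Dynamic Systems with Persistent Errors

Define the *critical error* $\gamma^*$ as the supremum of all $\gamma_0\ge0$ such that $d(x(t))$ is bounded along every trajectory with $\gamma(t)\le\gamma_0$.

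For (1.5) with $\Omega=B$, let $\sigma_c$ be the supremum of all $v\ge0$ with the following property: the trajectories that start in $\mathscr N$ and have a constant error vector of norm at most $v$ remain within a common distance of $\mathscr N$.

**Theorem 4.1.** *Let $S$ be a nonexpansive self-mapping of a closed convex subset of a Banach space, with $\mathscr N\ne\emptyset$. Then:*

*i) $\sigma/2\le\gamma^*\le\sigma$;*

*ii) $\gamma^*=\sigma$ if $\mathscr N$ is bounded or $B$ is a Hilbert space;*

*iii) $\gamma^*=\sigma_c$ for the system (1.5) with $\Omega=B$.*

**Proof.** We first show that $\gamma^*\ge v$ for every descent pair $(v,s)$. Let $\gamma(t)\le\gamma_0<v$ for all large $t$. Choose $\varepsilon\le1/8$ with $(1-5\varepsilon)v>\gamma_0$. With $T_0$ from Lemma 2.4, put

$$T=2T_0/\varepsilon,\qquad R=4vT\ge4v\ell/\varepsilon .$$

Divide a tail of the time axis into intervals $[t',t'']$ with admissible endpoints and lengths $\tau\in[T,2T]$.

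On each interval apply Lemma 2.4, with $r=\max\{d(x(t')),R\}$, to the exact trajectory issuing from $x(t')$. Since $\tau-2T_0\ge(1-\varepsilon)\tau$ and $v\tau\le r/2$, the right side of (2.8) at $t''$ is at most $r-(1-5\varepsilon)v\tau$. By (P1),

$$d(x(t''))\le\max\{d(x(t')),R\}-\big((1-5\varepsilon)v-\gamma_0\big)T .$$

So the values of $d$ at the endpoints eventually fall below $R$ and stay there. Using (P1) between endpoints, we obtain

$$\limsup_{t\to\infty}d(x(t))\le R+2\gamma_0T. \tag{4.1}$$

For every $0<\delta<\sigma$, condition (2.3) holds with some $s$. The lower bounds for $\gamma^*$ in i), ii) and iii) therefore follow from parts a), b) and c) of Lemma 2.3.

Now let $\gamma_0>\sigma$. There are points $q_j$ with $\|Fq_j\|<\gamma_0$ and $d(q_j)\to\infty$. By Lemma 2.5, errors of size at most $\gamma_0$ can bring a trajectory within distance 1 of $q_1$, then of $q_2$, and so on. We let each stage last at least one unit of time. Then $d(x(t))$ is unbounded, so $\gamma^*\le\sigma$.

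Finally, in case iii), let $\gamma_0>\sigma_c$. For each $j$ there are $p_j\in\mathscr N$ and a vector $e_j$ with $\|e_j\|\le\gamma_0$ such that the trajectory from $p_j$ with constant error $e_j$ reaches $d>j$ at some time $T_j$. At stage $j$, use Lemma 2.5 for at least one unit of time to come within distance 1 of $p_j$. Then apply the error $e_j$ for time $T_j$. Since $S+e_j$ is nonexpansive, the stage ends with $d>j-1$. Thus $\gamma^*\le\sigma_c$. ∎

The bound (4.1) does not depend on the initial point. Next we show that the hypotheses in ii) cannot be omitted.

**Theorem 4.2.** *In the plane with the maximum norm there is a nonexpansive mapping with $\sigma=1$ and $\gamma^*=1/2$. If $\dim B\ge3$ and $B$ is not a Hilbert space, some nonexpansive self-mapping of a plane in $B$ has fixed points and satisfies $\gamma^*<\sigma$.*

**Proof.** Let $a,b$ be unit vectors with $\|a+\xi b\|\ge1$ for all real $\xi$. Put

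$$\kappa=\operatorname{dist}(b,\mathbb Ra)=\|b-\alpha_0a\|>0 .$$

On $\Omega=\operatorname{span}\{a,b\}$ the projection $\Pi(\alpha a+\beta b)=\alpha a$ has norm 1. Let $\chi(\beta)$ be the point of $[-1,1]$ nearest to $\beta$, and define

$$S(\alpha a+\beta b)=\alpha a+(\beta-\chi(\beta))b .$$

Each difference $Sx-Sy$ is a convex combination of $x-y$ and $\Pi(x-y)$, so $S$ is nonexpansive. We have $\mathscr N=\mathbb Ra$, $d=\kappa|\beta|$ and $\sigma=1$.

For $\gamma_0>\kappa$, the constant error $(\gamma_0/\kappa)(b-\alpha_0a)$ has norm $\gamma_0$ and makes $\beta$ grow at rate at least $\gamma_0/\kappa-1$. Hence $\gamma^*\le\kappa$.

In the maximum norm, $a=(1,1)$ and $b=(0,1)$ give $\kappa=1/2$, and Theorem 4.1 i) gives equality. If $\kappa=1$ for all such pairs in $B$, then Birkhoff orthogonality is symmetric. In dimension at least three this forces $B$ to be a Hilbert space [11]. ∎

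The classical formula $\lim\|S^nx\|/n=\inf\|Fx\|$ expresses the speed of escape to infinity through the displacement [16, 12]. There is a counterpart for the speed of return.

**Corollary 4.3.** *Suppose that $\mathscr N$ is bounded or $B$ is a Hilbert space, and that $0<\sigma<\infty$. Let $\Theta(r)$ be the least time by which all exact trajectories of (1.5) with $d(x(0))\le r$ satisfy $d\le r/2$. Then*

$$\lim_{r\to\infty}\frac{r/2}{\Theta(r)}=\sigma .$$

**Proof.** For $0<v<\sigma$ and large $r$, Lemmas 2.3 b) and 2.4 give $\Theta(r)\le2T_0+r/(2(1-4\varepsilon)v)$. So the lower limit is at least $\sigma$.

For $\gamma_0>\sigma$ and large $r$, choose $q$ with $d(q)>r$ and $\|Fq\|<\gamma_0$. The exact trajectory from $q$ has speed below $\gamma_0$, and it reaches the level $d=r$ by repeated use of Lemma 2.4. From there it needs time at least $r/(2\gamma_0)$ to reach $d=r/2$. ∎

## 5. Dynamic Systems with Total Asymptotically Nonexpansive Approximations

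We return to (1.1). As in [1], the trajectories under consideration are defined on the whole half-line. For bounded growth there is a criterion for each individual mapping.

**Theorem 5.1.** *All trajectories of all approximations of $S$ with bounded growth $\eta$ are bounded if and only if the set $\{x\in\Omega:\|Fx\|\le\delta\}$ is bounded for some $\delta>0$.*

**Proof.** If this set is bounded, then $\mathscr N$ is bounded and $\sigma>0$. Since $\gamma(t)\to0$, estimate (4.1) applies.

Otherwise choose $q_j$ with $\|q_j\|\ge j$ and $\|Fq_j\|\le1/j$. On the $j$th of a sequence of time intervals, let $S(t)$ be the mapping of Lemma 2.5 for $q_j$ and $\gamma_0=2/j$. Make that interval at least one unit long, and long enough for the trajectory to come within distance 1 of $q_j$. The trajectory is unbounded. Conditions (1.2) and (1.3) hold with $g=2/j$, $m=4/j$ and $h=k=l=0$. ∎

**Theorem 5.2.** *Let $\rho\not\equiv0$ be nondecreasing with $0\le\rho(s)\le s/6$. Let $\eta\ge0$ be continuous, nondecreasing and concave. The following are equivalent.*

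*i) In every Banach space, for every nonexpansive $S$ with nonempty bounded $\mathscr N$ and error bound $\rho$, all trajectories of (1.1) for all approximations with growth $\eta$ are bounded.*

*ii)* $\displaystyle\limsup_{r\to\infty}\frac{\psi_\rho(r)}{1+\eta(r)}>0.$

*If ii) holds, the corresponding trajectories of (1.6) are bounded as well. In both cases $\|x(t)-Sx(t)\|\to0$ as $t\to\infty$, and $d(x(t))\to0$ if $\rho>0$ on $(0,\infty)$. If ii) fails, there is an example in Hilbert space with a unique fixed point and $\|x(t)\|\to\infty$.*

**Proof.** Put $\bar\eta=1+\eta$. By concavity, $\bar\eta(r)/r$ is nonincreasing.

Assume ii). There are $\theta>0$ and arbitrarily large numbers $\lambda$ with $\psi(\lambda)\ge\theta\bar\eta(\lambda)$. Choose an admissible $t_*$ after which $h+g\le c\theta/5$. Then choose such a $\lambda$ larger than both $d(x(t_*))$ and $\sup_{p\in\mathscr N}\|p\|$. For $t\ge t_*$, as long as $\|x(t)\|\le5\lambda$,

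$$\gamma(t)\le(h(t)+g(t))\,\bar\eta(5\lambda)\le c\,\psi(\lambda).$$

The constant $\lambda$ then satisfies (3.2). Theorem 3.2 gives $d(x(t))\le4\lambda$, and hence $\|x(t)\|<5\lambda$. So there is no first admissible time after $t_*$ at which $\|x(t)\|\ge5\lambda$, and the trajectory is bounded.

It follows that $\gamma(t)\to0$. By (P1) and (P2),

$$\|Fx(t)\|\le\frac{K\,d(x(t'))}{\sqrt{t-t'}}+2\int_{t'}^t\gamma(\tau)\,d\tau .$$

Take $T\le t-t'\le T+1$, let $t\to\infty$, and then let $T\to\infty$. This gives $Fx(t)\to0$. If $\rho>0$ on $(0,\infty)$, Corollary 3.3 applies for every $r>0$ and gives $d(x(t))\to0$.

Now assume that ii) fails. Put $r_j=2^j$ for $j\ge0$, and

$$\beta_j=\sup_{s>0}\ \min\{\rho(s),\ r_j\rho(s)^2/s^2\}\in(0,r_j/36].$$

The sequence $\beta_j$ is nondecreasing. For $s\le r_j$ the minimum is at most $\psi(r_j)$. For $s>r_j$ it is at most $(r_j/s)\psi(s)\le\bar\eta(r_j)\psi(s)/\bar\eta(s)$. Therefore

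$$\frac{\beta_j}{\bar\eta(r_j)}\le\sup_{s\ge r_j}\frac{\psi(s)}{\bar\eta(s)}\longrightarrow0. \tag{5.1}$$

On the real Hilbert space $\ell^2(\mathbb C)$ define $Fx=(F_{\beta_j,r_j}x_j)_{j\ge0}$ by (3.4). Then $S=I-F$ is nonexpansive and $\mathscr N=\{0\}$. By (3.5) and the monotonicity of $m_{\beta,r}(s)/s$, for $x\neq 0$,

$$|F_{\beta_j,r_j}x_j|\ge|x_j|\,\frac{m_{\beta_j,r_j}(\|x\|)}{\|x\|}\ge|x_j|\,\frac{\rho(\|x\|)}{\|x\|}.$$

Summing squares shows that $\rho$ is an error bound for $S$.

We prescribe a curve with coordinates $x_j(t)=s_j(t)e^{-i\alpha_jt}$ as in (3.6). Initially $s_0=r_0$ and all other amplitudes vanish. During stage $j\ge1$, first raise $s_j$ from $0$ to $r_j$ at rate $\beta_j$. Then lower $s_{j-1}$ from $r_{j-1}$ to $0$ at rate $\beta_{j-1}$. Every stage lasts at least one unit of time. During stage $j$, the error $e=x'+Fx$ has at most two nonzero coordinates, and

$$\|x(t)\|\ge r_{j-1},\qquad\|e(t)\|\le12\beta_j .$$

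For $t$ in stage $j$ put

$$S(t)y=Sy+\min\{1,\|y\|/r_{j-1}\}\,e(t).$$

Then $x(t)$ solves (1.1), and $\|x(t)\|\to\infty$. The scalar factor above is at most $\bar\eta(\|y\|)/\bar\eta(r_{j-1})$. So (1.2) holds with

$$h=g=\frac{12\beta_j}{\bar\eta(r_{j-1})}\le\frac{24\beta_j}{\bar\eta(r_j)},$$

and (1.3) holds with $k=12\beta_j/r_{j-1}$ and $l=m=0$. These quantities tend to zero by (5.1), since $\bar\eta(r_j)/r_j$ is bounded. Thus i) fails. ∎

Combining this with Remark 3.5 gives the critical exponent.

**Corollary 5.3.** *In Theorem 5.2 let $\rho(s)\asymp s^a$ at infinity and $\eta(r)=r^b$, where $a,b\in[0,1]$. Then i) holds if and only if*

$$b\le\frac a{2-a}.$$

## 6. Dynamic Systems without a Limit Operator

The preceding proofs compare $S(t)$ with one mapping $S$ over long time intervals. Whether a condition on each $S(t)$ separately is enough depends on the space.

**Theorem 6.1.** *For a Banach space $B$ the following are equivalent.*

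*i) $B$ is uniformly smooth.*

*ii) Let $S(t):B\to B$ be nonexpansive mappings, each with a fixed point. Suppose that for some $\delta,s>0$ we have $\|x-S(t)x\|>\delta$ for all $t$ and all $\|x\|>s$. Then every trajectory of (1.1) is bounded.*

**Proof.** Assume i). Uniform smoothness means that

$$\|a+w\|+\|a-w\|-2\|a\|\to0\qquad(\|a\|\to\infty), \tag{6.1}$$

uniformly for $w$ in bounded sets. Fix $t$, write $S=S(t)$, and let $\|u\|>s$. On the path $q_\mu$ from the proof of Lemma 2.3 b), the residual tends to $0$ as $\mu\to0$ and exceeds $\delta$ at $q_1=u$. So the path contains a point $q$ with $\|Fq\|=\delta$. Then $\|q\|\le s$, and by (2.6),

$$y:=Fq=\delta\,\frac{u-q}{\|u-q\|}=\delta\,\frac u{\|u\|}+o(1).$$

Here and below, $o(1)$ refers to $\|u\|\to\infty$ and is uniform in $t$. Write $u+Su=(Su-Sq)+(u+q-y)$. Using (6.1) with $a=u-y/2$ and $w=q-y/2$, we get

$$\|u+Su\|\le\|u-q\|+\|u+q-y\|=2\|u-y/2\|+o(1)=2\|u\|-\delta+o(1).$$

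Since $x'=(x+S(t)x)-2x$, it follows that $\frac d{dt}\|x\|\le-\delta/2$ almost everywhere outside a fixed ball. This proves ii).

Suppose that i) fails. Then $B^*$ is not uniformly convex. So there is $\theta>0$ such that, for each $j\ge2$, there are norm-one functionals $f_+,f_-$ and unit vectors $u,w$ with

$$f(u)\ge1-1/j,\qquad f_+(w)-f_-(w)\ge\theta,\qquad\text{where } f=\tfrac12(f_++f_-).$$

Put $M=4/\theta$ and

$$S_\pm x=\big(f_\pm(x\pm Mw)-1\big)_+\,u\mp Mw .$$

These mappings are nonexpansive and fix $\mp Mw$. Let $\xi=f_\pm(x\pm Mw)$. If $\xi\ge1$, then

$$f_\pm(x-S_\pm x)=\xi-f_\pm(u)(\xi-1)\ge1 .$$

If $\xi<1$, then $\|x-S_\pm x\|\ge\|x\|-M$. So the hypothesis of ii) holds with $\delta=1/2$ and $s=M+1$, independently of $j$.

The average $\bar S=\frac12(S_++S_-)$ has the form $\bar Sx=\chi(x)u$ with $\chi(x)\ge(f(x)+1)_+$. Along an exact trajectory of $\bar S$,

$$\frac{d}{dt}f(x)\ge\Big(1-\frac1j\Big)(f(x)+1)-f(x)=\frac{j-1-f(x)}j .$$

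From any initial point this trajectory therefore reaches $\|x\|>j-2$ in finite time. By the Lie product formula for Lipschitz vector fields, so does the trajectory obtained by alternating $S_+$ and $S_-$ on sufficiently short equal intervals. Concatenating these stages for $j=2,3,\dots$, each of length at least 1, gives an unbounded trajectory. Thus ii) fails. ∎

**Remark 6.2.** There are uniformly convex spaces that are not smooth. Hence, even in the setting of [1], the link (1.2) with a limit operator cannot be replaced by a uniform displacement condition on the individual mappings $S(t)$.
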